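# A SHORT PROOF OF THE OPTIMALITY OF AN ADAPTIVE METHOD BASED ON FRAMES OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamali and Shokri Ternoniz solve a positive definite operator equation by an adaptive Richardson iteration in the coordinates of a frame of subspaces. By counting nonzero blocks, we give a short, self-contained proof that the method converges and attains the best $N$-term rate $s$ in support size and in arithmetic work. Optimality is proved under the customary assumptions: a compressible matrix, an optimal routine for the right-hand side, sufficiently many inner steps, and a range projector that is bounded on an approximation class of rate $s'>s$. An example shows that $s'>s$ cannot be replaced by $s'<s$.

**Keywords:** frame of subspaces, best $N$-term approximation, coarsening, adaptive algorithm, optimal complexity.

**AMS Subject Classification:** 65F10, 65J10, 41A25, 42C15

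## 1. Introduction and preliminaries

This note simplifies the analysis of the algorithm SOLVE of Jamali and Shokri Ternoniz [7]. The algorithm approximates the solution of
$$Lu=f, \tag{1}$$
where $L$ is a bounded, invertible, positive self-adjoint operator on a separable Hilbert space $H$. The main result of [7], contained in its Theorems 3.1–3.3, is that SOLVE converges with optimal support size and arithmetic cost. We prove these three theorems, under the same numbers. Optimality requires assumptions (A1)–(A3) of Section 3 and enough inner steps. Remark 3.1 records how we read the hypotheses of [7], including one inequality that must be reversed.

Adaptive methods of this kind go back to Cohen, Dahmen and DeVore [4, 5] for bases, and to Stevenson [9] for frames; see also [6]. The closest earlier proof is that of [9], which [7] follows. It combines interpolation, an inverse inequality and the coarsening lemma of [4], and it tracks the quasi-norms of the outputs of all subroutines at a second rate $s'$.

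Our proof makes two simplifications.

* The support bound comes from one recursion for a block count. A single elementary observation, Lemma 3.2, replaces interpolation, the inverse inequality and the coarsening lemma.
* The work bound is a consequence of the support bound and geometric convergence. It uses neither the second rate nor any quasi-norm stability of the subroutines.

The comparison solution in Theorem 3.1 and the use of two rates are Stevenson's ideas [9]. The analysis of APPLY is essentially that of [4]. Approximation classes are described by a counting function in [10], and an elementary treatment of coarsening appears in [2]. Deducing cost from rates and linear convergence is familiar for adaptive finite elements [11].

We now fix the notation. Let $\{H_\lambda\}_{\lambda\in\Lambda}$ be a countable frame of subspaces [3] with weights $v_\lambda>0$, so that for some $0<A\le B<\infty$,
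$$A\|g\|^2\le\sum_\lambda v_\lambda^2\|\pi_{H_\lambda}g\|^2\le B\|g\|^2,\qquad g\in H.$$
Put $X=(\sum_\lambda\oplus H_\lambda)_{\ell_2}$. The components $V_\lambda$ of $V\in X$ are its *blocks*, and $\#V$ is the number of nonzero ones. For the synthesis operator $TV=\sum_\lambda v_\lambda V_\lambda$, the frame inequality reads $AI\le TT^*\le BI$. Hence $T$ is onto, and $T^*$ is injective with closed range.

## 2. Reduction to an $\ell_2$-problem by using frames of subspaces

Let $Q$ be the orthogonal projector onto $\operatorname{Ran}T^*$, and let $P=I-Q$. Consider
$$MU=F,\qquad M=T^*LT,\quad F=T^*f. \tag{2}$$

**Lemma 2.1.** *The solutions of (2) are the vectors $U$ with $TU=u$. They satisfy $\|u-TV\|\le\sqrt B\,\|Q(U-V)\|$ for all $V\in X$. Moreover $M=MQ=QM$, and $M$ is positive definite and boundedly invertible on $\operatorname{Ran}Q$.*

**Proof.** We have $T=TQ$ and $\|T\|^2\le B$, and $T^*L$ is injective. This gives everything except definiteness. For $V=T^*g$,
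$$\|TV\|^2\ge A\langle TT^*g,g\rangle=A\|V\|^2,$$
so $\langle MV,V\rangle\ge A\|L^{-1}\|^{-1}\|V\|^2$. $\square$

We may therefore fix $\alpha>0$ and $\rho\in(0,1)$ such that $E=I-\alpha M$ satisfies $\|EQ\|\le\rho$. Since $E$ is the identity on $\operatorname{Ran}P$, we also have $\|E\|\le1$.

## 3. Analysis of the adaptive algorithm by counting blocks

For $V\in X$ and $\delta,p>0$ define
$$n(V,\delta)=\min\{\#W:\|V-W\|<\delta\},\qquad [V]_p=\sup_{\delta>0}\delta^p\,n(V,\delta).$$
The minimum is attained by keeping the largest blocks of $V$. The count does not increase when $\delta$ grows or when blocks of $V$ are deleted. Adding approximants shows that
$$\|V-V_1-V_2\|\le\delta_0\quad\Longrightarrow\quad n(V,\delta_0+\delta_1+\delta_2)\le n(V_1,\delta_1)+n(V_2,\delta_2). \tag{3}$$

Let $V_1^*\ge V_2^*\ge\cdots$ be the ordered block norms, and let $\sigma_N(V)^2=\sum_{k>N}(V_k^*)^2$. For $s>0$ and $1/\tau=s+1/2$, the space $\ell^w_\tau$ has the quasi-norm $|V|_{\ell^w_\tau}=\sup_k k^{1/\tau}V_k^*$. With $p=1/s$,
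$$[V]_p=\sup_{N\ge0}(N+1)\,\sigma_N(V)^p\simeq|V|_{\ell^w_\tau}^{p}. \tag{4}$$
The equality holds because $n(V,\delta)>N$ exactly when $\delta\le\sigma_N(V)$. The equivalence follows from $\sum_{k>N}k^{-2s-1}\lesssim(N+1)^{-2s}$ and $\frac k2(V_k^*)^2\le\sigma_{\lfloor k/2\rfloor}(V)^2$. In particular $\|V\|^p\le[V]_p$.

Implied constants may depend on $M$, on the fixed parameters and on the constants in the assumptions. They never depend on the vectors, the tolerances or the iteration index $i$. An operation on one block counts as one arithmetic operation. As in [7], sorting is not included in this count.

**Assumptions.** Fix $s>0$ and put $p=1/s$.

**(A1)** There are a summable positive sequence $(a_j)_{j\ge0}$ and matrices $M_j$, with at most $a_j2^j$ nonzero blocks per column, such that $\|M-M_j\|\le C_Ma_j2^{-js}$. These blocks are available at unit cost. This is the compressibility assumption of [7], for one $s<s^*$.

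**(A2)** The routine **RHS**$[F,\delta]$ returns a vector within distance $\delta$ of $F$. Its number of nonzero blocks and its cost are $\lesssim1+\delta^{-p}[F]_p$.

**(A3)** For some $s'>s$, the projector $Q$ is bounded on $\ell^w_{\tau'}$, where $1/\tau'=s'+1/2$.

Put $r=1/s'<p$. By (3), $P$ is then bounded on $\ell^w_{\tau'}$ too. By (4), there is $\gamma\ge1$ with
$$[PV]_r\le\gamma[V]_r,\qquad [QV]_r\le\gamma[V]_r. \tag{5}$$

Let $V_{[l]}$ consist of the $2^l$ largest blocks of $V$, taken in a fixed order. Put $V_{[-1]}=0$ and $\Delta_l=V_{[l]}-V_{[l-1]}$.

**APPLY**$[M,V,\delta]$ returns $W_k=\sum_{l=0}^kM_{k-l}\Delta_l$ for the first $k\ge1$ such that
$$R_k:=\|M\|\,\|V-V_{[k]}\|+C_M\sum_{l=0}^ka_{k-l}2^{-(k-l)s}\|\Delta_l\|\le\delta .$$

**Lemma 3.1.** *Assume (A1). For finitely supported $V$, the output of* APPLY *is within distance $\delta$ of $MV$. Its number of nonzero blocks and its cost are $\lesssim1+\#V+\delta^{-p}[V]_p$. Also, $[MV]_p\lesssim[V]_p$ for every $V\in\ell^w_\tau$.*

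**Proof.** The identity $MV-W_k=M(V-V_{[k]})+\sum_{l=0}^k(M-M_{k-l})\Delta_l$ gives $\|MV-W_k\|\le R_k$. By (4), both $\|V-V_{[l]}\|$ and $\|\Delta_l\|$ are $\lesssim2^{-ls}[V]_p^s$. Hence $R_k\lesssim2^{-ks}[V]_p^s$, and the selected index satisfies $2^k\lesssim1+\delta^{-p}[V]_p$.

The size and cost of $W_k$ are $\lesssim\sum_la_{k-l}2^{k-l}2^l\lesssim2^k$. Evaluating $R_1,\dots,R_k$ costs $\lesssim\#V+k^2$.

The bounds on the error and on $\#W_k$ do not need finite support. Thus $n(MV,2\delta)\lesssim1+\delta^{-p}[V]_p$. The left side vanishes unless $2\delta\le\|M\|\|V\|$, and in that range the term $1$ is absorbed by the second term. $\square$

**COARSE**$[V,\eta]$ returns the vector $\mathcal C_\eta V$ formed by the $n(V,\eta)$ largest blocks of $V$. Thus $\|V-\mathcal C_\eta V\|<\eta$, and the cost is $\lesssim 1+\#V$. We use the same notation for infinitely supported $V$.

The quantity that drives the proof is
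$$\nu(V,\eta)=\sup_{\delta\ge\eta}\,(\delta/\eta)^r\,n(V,\delta).$$
It ignores all accuracies finer than $\eta$. Since $r<p$,
$$\#\mathcal C_\eta V\le\nu(V,\eta)\le\eta^{-p}[V]_p. \tag{6}$$

**Lemma 3.2.** *Assume (A3). For $\Pi\in\{P,Q\}$, $V\in X$ and $\delta,\eta>0$,*
$$n(\Pi\,\mathcal C_\eta V,\delta)\le\gamma\,(\eta/\delta)^r\,\nu(V,\eta).$$

**Proof.** The count $n(\mathcal C_\eta V,\delta)$ is at most $n(V,\delta)$, and also at most $n(V,\eta)$. Use the first bound for $\delta\ge\eta$ and the second for $\delta<\eta$. This gives $[\mathcal C_\eta V]_r\le\eta^r\nu(V,\eta)$. Now apply (5). $\square$

Fix $0<d<1/3$ and an integer $K\ge1$ such that $q:=3\rho^K/d<1$.

**SOLVE**$[\epsilon,M,F]\to U_\epsilon$

(i) Put $i=0$, $U^0=0$ and $\epsilon_0=\|(M|_{\operatorname{Ran}Q})^{-1}\|\,\|F\|$.

(ii) If $\epsilon_i\le\epsilon$, return $U_\epsilon=U^i$. Otherwise increase $i$ by one and put
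$$\epsilon_i=q\epsilon_{i-1},\quad t_i=\frac{d\epsilon_i}{6\alpha K},\quad F^i=\mathrm{RHS}[F,t_i],\quad V^{(i,0)}=U^{i-1}.$$

(iii) For $j=1,\dots,K$ compute
$$V^{(i,j)}=V^{(i,j-1)}+\alpha\big(F^i-\mathrm{APPLY}[M,V^{(i,j-1)},t_i]\big).$$

(iv) Put $\eta_i=(1-d)\epsilon_i$ and $U^i=\mathcal C_{\eta_i}V^{(i,K)}$, and go to (ii).

If $\epsilon\ge\epsilon_0$, the output is $0$ and no iteration is performed. We assume $\epsilon<\epsilon_0$ from now on, so the final index satisfies $\epsilon_i>q\epsilon$. The iterates do not depend on $\epsilon$, and we regard them as defined for all $i$.

**Remark 3.1.** We have made explicit several conventions that the argument of [7] needs.

* Positivity of $L$ is used there to choose $\alpha$, and $\rho$ must be measured on $\operatorname{Ran}Q$.
* The inner tolerance contains the factor $1/K$, as in [9]. This is what yields estimate (21) of [7].
* The cost bound in (A2) is used in the proof of [7, Theorem 3.3].
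* The inequality in (A3) appears in [7] as $s'<s$. Both the interpolation step and the inverse inequality used there require $s'>s$, as in [9]. Example 3.1 shows that optimality is false with the other inequality.

**Theorem 3.1.** *Suppose that* APPLY *and* RHS *meet their tolerances. Let $U$ solve (2), and put $c=3/(1-q)$. Then $\|Q(U-U^i)\|\le\epsilon_i$ for all $i\ge0$, so $\|Q(U-U_\epsilon)\|\le\epsilon$. Moreover, for $i\ge1$,*
$$\|V^{(i,K)}-QU-PU^{i-1}\|\le\tfrac23d\epsilon_i, \tag{7}$$
$$\|V^{(i,j)}-U^k\|<c\,\epsilon_k\qquad(0\le j\le K,\ 0\le k<i). \tag{8}$$

**Proof.** The first claim holds for $i=0$ because $MQU=F$. Suppose it holds for $i-1$. The vector $Y=QU+PU^{i-1}$ solves (2), so
$$V^{(i,j)}-Y=E\,(V^{(i,j-1)}-Y)+G_j,\qquad\|G_j\|\le2\alpha t_i=\frac{d\epsilon_i}{3K}.$$
The initial error $U^{i-1}-Y=Q(U^{i-1}-U)$ lies in $\operatorname{Ran}Q$ and has norm at most $\epsilon_{i-1}$. Therefore
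$$\|V^{(i,j)}-Y\|\le\rho^j\epsilon_{i-1}+\tfrac13d\epsilon_i .$$
For $j=K$ this is (7). After coarsening, $\|U^i-Y\|\le\epsilon_i$. Since $QY=QU$, the induction is complete.

These bounds also place $U^i$ and every $V^{(i,j)}$ within $3\epsilon_{i-1}$ of $U^{i-1}$. Summing a finite geometric series gives (8). $\square$

For a solution $U\in\ell^w_\tau$, put
$$N_i=\epsilon_i^{-p}[U]_p\simeq\epsilon_i^{-1/s}|U|_{\ell^w_\tau}^{1/s}.$$

**Theorem 3.2.** *In the setting of Theorem 3.1, assume (A3) and $U\in\ell^w_\tau$. Let $K$ be so large that $\theta:=3^r\gamma\,q^{p-r}<1$. Then*
$$\#U^i\le\frac{9^p\gamma}{1-\theta}\,N_i\quad\text{for all }i,\qquad\text{and hence}\qquad\#U_\epsilon\lesssim\epsilon^{-1/s}|U|_{\ell^w_\tau}^{1/s}.$$

**Proof.** Put $\nu_i=\nu(V^{(i,K)},\eta_i)$ and $\nu_0=0$. By (6), $\#U^i\le\nu_i$.

Let $\delta\ge\eta_i$. Since $d<1/3$, the right side of (7) is at most $\delta/3$. So $V^{(i,K)}$ lies within $\delta/2$ of $Q\,\mathcal C_{\delta/6}U+PU^{i-1}$, and (3) gives
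$$n(V^{(i,K)},\delta)\le n(Q\,\mathcal C_{\delta/6}U,\delta/6)+n(PU^{i-1},\delta/3). \tag{9}$$
Lemma 3.2 applies to both terms. Together with (6), it bounds their sum by
$$\gamma(6/\delta)^p[U]_p+\gamma(3\eta_{i-1}/\delta)^r\nu_{i-1}.$$
Multiply by $(\delta/\eta_i)^r$ and take the supremum over $\delta\ge\eta_i$. As $r<p$ and $\eta_i\ge\frac23\epsilon_i$, we obtain
$$\nu_i\le9^p\gamma N_i+\gamma(3/q)^r\nu_{i-1}.$$
Since $N_{i-1}=q^pN_i$, this says that $\nu_i/N_i\le9^p\gamma+\theta\,\nu_{i-1}/N_{i-1}$. The claim follows by induction. $\square$

**Theorem 3.3.** *Assume (A1) and (A2), and let $U\in\ell^w_\tau$ solve (2). Suppose that $\#U^i\lesssim N_i$ for all $i$, as holds under the hypotheses of Theorem 3.2. Then* SOLVE *uses $\lesssim\epsilon^{-1/s}|U|_{\ell^w_\tau}^{1/s}$ arithmetic operations.*

**Proof.** Let $V=V^{(i,j)}$. We first show that
$$[V]_p\lesssim[U]_p+\epsilon_i^p\,\#V. \tag{10}$$
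For $\delta<c\epsilon_{i-1}$, use $n(V,\delta)\le\#V$. For $\delta\ge c\epsilon_{i-1}$, let $k<i$ be the first index with $c\epsilon_k\le\delta$. By (8), $n(V,\delta)\le\#U^k$. This is zero if $k=0$. Otherwise $\delta<c\epsilon_k/q$, so $\#U^k\lesssim N_k\lesssim\delta^{-p}[U]_p$. This proves (10).

We have $N_i\gtrsim1$, because $\epsilon_i\le\epsilon_0\lesssim\|U\|$. By (10) and Lemma 3.1, the call of APPLY on $V$ has size and cost $\lesssim N_i+\#V$. By (A2) and $[F]_p=[MU]_p\lesssim[U]_p$, the call of RHS has size and cost $\lesssim N_i$.

Thus an inner step turns a vector with $O(N_i)$ blocks into another such vector, at cost $O(N_i)$. The starting vector $U^{i-1}$ has $O(N_i)$ blocks and $K$ is fixed. Hence the whole $i$-th pass, including COARSE, costs $O(N_i)$. The $N_i$ grow geometrically, and the last one is at most $(q\epsilon)^{-p}[U]_p$. $\square$

This completes the proof of the main result. The remaining two items concern its hypotheses.

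**Remark 3.2.** The condition $\theta<1$ is the explicit inequality
$$3\rho^K<d\,(3\gamma^{s'})^{-s/(s'-s)}.$$
In [7, 9], $K$ is instead chosen so that $q<1$ and $C_1C_2\|P\|'q^{s'/s-1}<1$. Here primes denote the quasi-norm and operator norm of $\ell^w_{\tau'}$, and $C_1,C_2$ are unevaluated constants such that
$$|V+W|'\le C_1(|V|'+|W|'),\qquad |\mathcal C_{(1-d)\epsilon}W|'\le C_2|Z|'\ \text{ whenever }\|W-Z\|\le d\epsilon .$$
That choice is covered as well. Take $Z=Q\,\mathcal C_{d\epsilon_i/3}U+PU^{i-1}$, as in [9]. By (7), (6) and Lemma 3.2, the numbers $x_i=\epsilon_i^{s'/s-1}|U^i|'$ satisfy
$$x_i\le C[U]_p^{s'}+C_1C_2\|P\|'q^{s'/s-1}x_{i-1}.$$
Hence $[U^i]_r\lesssim\epsilon_i^{r-p}[U]_p$. Now (9) with $\delta=\eta_i$ gives $\#U^i\lesssim N_i$, and Theorem 3.3 applies unchanged.

**Example 3.1.** We show that boundedness of $Q$ for some $s'<s$ is not sufficient. Let $H=\ell_2$ on the vertices of the infinite $D$-regular tree, and let $L=I$. Orient the edges. To each edge $e$ attach the line spanned by $\psi_e=\mathbf 1_{e^+}-\mathbf 1_{e^-}$, with weight $\sqrt2$.

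Then $X$ is $\ell_2$ on the edges, $TV=\sum_eV_e\psi_e$, and $TT^*=DI-J$, where $J$ is the adjacency operator. Its norm on $\ell_2$ is $2\sqrt{D-1}$ [8], so for $D\ge3$ these lines form a frame of subspaces. The matrix $M$ has $2D-1$ nonzero entries per row and column, so (A1) holds for every $s$.

The norm of $J$ on $\ell_1$ is $D$. By the Riesz–Thorin theorem, its norm on $\ell_t$ is less than $D$ for $1<t\le2$. Hence $Q=T^*(DI-J)^{-1}T$ is bounded on these spaces. By real interpolation [1], it is bounded on $\ell^w_{\tau'}$ for every $0<s'<1/2$.

Let $U$ be the unit vector of one edge $e$, and let $f=TU$. Take $\alpha=1/D$ and $\rho=2\sqrt{D-1}/D$. Then
$$\epsilon_0\le\frac{\sqrt{2D+2}}{D-2\sqrt{D-1}}.$$
Given $d$, fix $D$ so large that $3\rho/d\le1/2$ and $\epsilon_0\le1/12$. For every $K\ge1$, estimate (8) with $k=0$ gives $\|U^i\|\le1/2$.

The function $g=T(U-U^i)$ is supported on at most $2\#U^i+2$ vertices, and $\|g\|\le\|T\|\epsilon_i$. Its sum over the vertices on the $e^+$ side of $e$ equals $1-U^i_e$. By the Cauchy–Schwarz inequality,
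$$\tfrac14\le(2\#U^i+2)\,\|T\|^2\epsilon_i^2 .$$
So $\#U^i\gtrsim\epsilon_i^{-2}$ for large $i$, although $\#U=1$. The bound $\#U_\epsilon\lesssim\epsilon^{-1/s}$ therefore fails for every $s>1/2$ and every $K$.
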